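# Approximate Model Counting, Layers of Encoding and the Total Length of XOR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based counters compare the number of models of a formula in $m$ variables with $2^s$ by adding $s$ random XOR constraints. Boreale and Gorla proposed to shorten these constraints by first encoding the models with an error-correcting code. The code, however, must itself be written as constraints. We ask how much encoding can save when its own constraints are counted.

We consider constant accuracy and confidence, large $s$, and constraints drawn independently of the formula. The models are promised to be at distance at least $d$ from one another, where $(m,s,d)$ stays a linear margin below the Gilbert–Varshamov bound; $d=1$ means no promise. For $s=\Theta(m)$, the least expected total length is $\Theta(m\log m)$ without a code, $\Theta(m\log m/\log\log m)$ with the best fixed code, and $\Theta(m\log^* m)$ when a sparse code is drawn afresh with the constraints. More generally, with $k-1\ge1$ random layers of auxiliary variables, it is
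$$\Theta\Big(\frac{ms}{s+d}+s\,\ell_k(s)\Big),$$
where $\ell_2=\log^*$, $\ell_3=\log^{**}$, and so on, with constants independent of $k$. The upper bounds use only XORs. The lower bounds hold for arbitrary Boolean gates.

## 1 Introduction

Model counting asks for the number of satisfying assignments of a Boolean formula $\phi(y_1,\dots,y_m)$. Exact counting is #P-complete, and many applications settle for an estimate with a formal guarantee. The standard way to obtain one goes back to [16, 8]: add $s$ random XOR constraints to $\phi$, and ask a SAT solver whether any model survives. With good probability, the answer tells whether $\phi$ has many more or many fewer than $2^s$ models.

A uniformly random constraint contains $m/2$ variables on average, and solvers handle long constraints poorly. Much work has therefore gone into sparse constraints [6, 17, 1, 12]. When $s$ is proportional to $m$, constraints of length $O(\log m)$ suffice, for a total of $O(m\log m)$ variable occurrences [2, 12].

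Boreale and Gorla [3] showed that their bound on the required density improves when the models are far apart in Hamming distance. They then suggested creating such distance: introduce new variables $z$, tie them to $y$ through a sparse generator matrix, and impose the random constraints on $z$. In their experiments, the constraints describing the code mostly cancelled the gain, and they left open whether other codes would do better.

In this paper we charge for all constraints, those of the code included, and ask: *what is the least total length that encoding can achieve?* With unboundedly many layers of auxiliary variables the answer is $O(m)$, by the linear-size hash functions of [9]. The proposal of [3] has a single layer. For one layer, we know of no earlier bound better than the $O(m\log m)$ that needs no code at all.

We model the added constraints as a random circuit, whose length is its number of wires (Section 2). Depth 1 means no code, and depth 2 means one layer of encoding. Accuracy and confidence are constants, and the models may be promised to have minimum distance $d$. We construct XOR circuits of depth $k\ge2$ and expected length
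$$O\Big(\frac{ms}{s+d}+s\,\ell_k(s)\Big),$$
where $\ell_k$ is the logarithm with $k-1$ stars (Section 3). Their second moment bound is that of uniform XORs, up to a factor $(1+1/s)^2$. For large $s$, and a linear margin below the Gilbert–Varshamov bound, we prove that this length is optimal, even with arbitrary gates (Section 4). Thus each layer adds one star, and a promised distance lowers the order of the cost only when it is much larger than $s$.

These circuits draw a new code at every call. We show that this is necessary (Section 5). In the same range, and for $s=\Theta(m)$, the best fixed code gives total length $\Theta(m\log m/\log\log m)$. So a fixed code does pay for itself, but only by a factor $\log\log m$. A discussion of related work ends the paper (Section 6).

## 2 A general counting scheme

Throughout, $S\subseteq\mathbb F_2^m$ is the set of models of $\phi$, and $N=|S|$. Every subset of $\mathbb F_2^m$ arises in this way. Logarithms are in base 2, and $|z|$ is the Hamming weight of $z$.

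### 2.1 Circuits as constraints

A *circuit* is an acyclic graph with inputs $y_1,\dots,y_m$, in which every gate computes a Boolean function of its predecessors. It has $s$ distinct output gates, and so computes a map $h:\mathbb F_2^m\to\mathbb F_2^s$. Its *length* is the number of wires, and its *depth* is the number of wires on a longest path.

To add $h(y)=b$ to $\phi$, one writes a constraint for each gate, using an auxiliary variable for its value. These variables are determined by $y$, so they do not affect the count. The length of the circuit is the total number of arguments of the constraints.

**Definition 2.1 (scheme).** A *scheme* is a probability distribution on circuits. Its *length* is the expected length of the circuit. It has *depth* $k$ if all its circuits have depth at most $k$, and it is an *XOR scheme* if all gates are XORs.

The test associated with a scheme draws $h$ and an independent uniform $b\in\mathbb F_2^s$. It returns 1 if and only if
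$$T=|\{y\in S:h(y)=b\}|$$
is positive. Let $\mu=N2^{-s}$, and let $Y,Y'$ be independent and uniform in $S$. Averaging over $b$ gives
$$\mathbb E T=\mu,\qquad \mathbb E T^2=2^s\mu^2\Pr(h(Y)=h(Y')),\qquad \Pr(T\ge1)=2^{-s}\,\mathbb E|h(S)|.\tag{1}$$

We fix constants $\beta>0$, $\ \frac1{1+2^\beta}<\delta<\frac12$ and $0<\epsilon\le\frac12$. Hidden constants, and the meaning of "large $s$", depend only on these three.

**Definition 2.2 (correctness).** A scheme is *$d$-correct* if $\Pr(T=0)\le\delta$ whenever $S$ has minimum distance at least $d$ and $N>2^{s+\beta}$. It is *$d$-accurate* if, for every $S$ of minimum distance at least $d$,
$$\mathbb ET^2\le(1+1/s)^2(\mu+\mu^2).$$

The opposite error needs no assumption: if $N<2^{s-\alpha}$, then $\Pr(T\ge1)<2^{-\alpha}$ by Markov's inequality. So for $\alpha\ge\log(1/\delta)$, correct schemes provide the decision procedure that [3, Section 2] turns into a counter by binary search.

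For large $s$, a $d$-accurate scheme is $d$-correct, because $\Pr(T\ge1)\ge\mu^2/\mathbb ET^2$. For comparison, uniform XORs give $\mathbb ET^2\le\mu+\mu^2$.

We write $L_k(m,s,d)$ for the infimum of the lengths of $d$-correct schemes of depth $k$. To describe it, let $F^{(j)}$ denote the $j$-fold iterate of $F$, and for integers $x\geq1$ put
$$A_1(x)=2^x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \ell_k(s)=\min\{x\ge1:A_k(x)\ge s\}.$$
Each $A_k$ is strictly increasing, with $A_k(x)\ge2^x$, $A_k(1)=2$ and $A_k(2)=4$. In particular $\ell_2(s)=\log^*s$ for $s\ge2$.

### 2.2 XOR-based schemes

An XOR scheme computes $h(y)=Hy$ for a random matrix $H$. The next lemma shows that $H$ need not be universal: some differences may collide far too often, provided that their total contribution is small.

**Lemma 2.3.** Suppose that the nonzero vectors of $\mathbb F_2^m$ are divided into *light* and *heavy* ones, so that
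$$\sum_{z\text{ light}}\Pr(Hz=0)\le\frac1s,\qquad \Pr(Hz=0)\le\Big(1+\frac1s\Big)2^{-s}\ \text{ for every heavy }z.$$
If $Y,Y'$ are independent, identically distributed and independent of $H$, then
$$\Pr(HY=HY')\le(1+1/s)\big(2^{-s}+\Pr(Y=Y')\big).\tag{2}$$
In particular, the scheme is $1$-accurate.

*Proof.* The left side of (2) equals $\sum_z\Pr(Y+Y'=z)\Pr(Hz=0)$. Heavy vectors contribute at most $(1+1/s)2^{-s}$. By Cauchy–Schwarz, $\Pr(Y+Y'=z)\le\Pr(Y=Y')$ for every $z$. Hence zero and the light vectors together contribute at most $(1+1/s)\Pr(Y=Y')$. The last claim follows from (1). ∎

## 3 Counting with layered XORs

A vector $Hz$ is nearly uniform if every nonzero parity $t\cdot Hz$ has small bias. A parity of weight $w$ needs bias about $(w/s)^{2w}$. When $s=\Theta(m)$ and $z$ has linear weight, constraints of constant length achieve this for $w=\Omega(s)$. Only parities of low weight require long XORs, and a few long XORs, shared among all constraints, can serve all of them.

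We proceed as follows. Lemma 3.1 collects estimates on sparse matrices, and Lemma 3.2 deals with light vectors. Lemma 3.3 arranges the shared XORs in a tree, whose cost is bounded in Lemma 3.4. Lemma 3.5 deals with heavy vectors, and Theorem 3.6 combines these facts.

### 3.1 Sparse random matrices

We use two distributions on matrices.

- In $\mathrm{Col}(g,c)$ there are $g$ rows. Each column is, independently, the sum of $c$ independent uniformly random unit vectors.
- In $\mathrm{Ber}(\tau)$ the entries are independent, and equal 1 with probability $\min(1,\tau)/2$.

For $Q\sim\mathrm{Ber}(\tau)$ and any vectors $t,z$,
$$0\le\mathbb E(-1)^{t\cdot Qz}\le2^{-\tau|t||z|}.\tag{3}$$
We will also use the following bound, which comes from $\binom nw\le(en/w)^w$:
$$\sum_{0\ne z\in\mathbb F_2^n}\Big(\frac{|z|}{4n}\Big)^{2|z|}\le\sum_{w=1}^n\Big(\frac{ew}{16n}\Big)^w\le\frac1n\sum_{w\ge1}w\Big(\frac e{16}\Big)^w<\frac1{4n}.\tag{4}$$

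**Lemma 3.1.** Let $G\sim\mathrm{Col}(g,c)$ with $c$ even. Let $w\ge1$ be an integer and let $|z|\ge w$.

1. For every $v$, $\ \Pr(Gz=v)\le(cw/g)^{cw/2}$.
2. If $c=342$, $n\ge w$ and $g\ge2c\sqrt{nw}$, then $\Pr(|Gz|<w)\le(w/4n)^{80w}$.

*Proof.* The vector $Gz$ is a sum of at least $cw=2j$ independent random unit vectors. Condition on all but $2j$ of them. The remaining sum consists of two independent, identically distributed halves, so by Cauchy–Schwarz its most likely value is 0. It equals 0 only if its terms can be matched into equal pairs. This has probability at most $(2j-1)!!\,g^{-j}\le(2j/g)^j$, which proves part 1.

At most $(eg/w)^w$ vectors have weight below $w$. So part 1 gives
$$\Pr(|Gz|<w)\le(ec)^w(cw/g)^{170w}.$$
Part 2 follows from $(cw/g)^2\le w/4n$ and $ec<4^5\le(4n/w)^5$. ∎

From now on $c=342$; we do not optimize constants. Given $1\le s\le m$, put
$$\kappa=\frac ms,\qquad a=2\lceil\log\kappa\rceil+8,\qquad w_0=\frac s{8a},\qquad g=\lceil2c\sqrt{ms}\,\rceil.$$
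Then $32a\kappa\le2^a$ and $a\le5\log(4\kappa)$. Call $z\ne0$ *light* if $|z|<w_0$, and *heavy* otherwise. Let $G\sim\mathrm{Col}(g,c)$ have $m$ columns, and let $B\sim\mathrm{Col}(s,2a)$ have $g$ columns.

**Lemma 3.2.**

1. Let $z$ be light, and let $v$ be a random vector such that $B$ is independent of $(G,v)$. Then $\Pr(BGz=v)\le2(|z|/4m)^{2|z|}$.
2. If $z$ is heavy, then $\Pr(|Gz|<w_0)\le2^{-2s}$.

*Proof.* For part 1, let $w=|z|\le s$. By Lemma 3.1(2), $|Gz|<w$ has probability at most $(w/4m)^{80w}$. Otherwise, condition on $(G,v)$. Lemma 3.1(1) bounds the probability of $BGz=v$ by $(2aw/s)^{aw}$. Since $2aw/s<1/4$,
$$\Big(\frac{2aw}s\Big)^a\le\Big(\frac{2aw}s\Big)^24^{2-a}=\Big(\frac{8a\kappa}{2^a}\cdot\frac wm\Big)^2\le\Big(\frac w{4m}\Big)^2.$$

For part 2, apply Lemma 3.1(2) with $w=\lceil w_0\rceil\le s$ and $n=m$. The probability is at most $(4\kappa)^{-80w_0}=2^{-10s\log(4\kappa)/a}\le2^{-2s}$. ∎

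### 3.2 The construction

Define scales $r_0=a$ and $r_{i+1}=2^{r_i}$. Let $q$ be the largest $i\ge1$ with $r_i^4\le s$, or $q=0$ if there is none.

**Lemma 3.3.** For every $k\ge2$ there is a tree on $\{0,\dots,q\}$, rooted at 0, with the following properties:

- its height is at most $k-1$, and the parent $p(i)$ of $i$ is smaller than $i$;
- the root has at most $\ell_k(s)$ children, and each $i\ge1$ has at most $r_i$ children.

*Proof.* For $i\ge1$ and $j\ge0$ we define a tree of height $j$, rooted at $i$, on an interval of integers $[i,F_j(i))$. For $j=0$ it is a single node, so $F_0(i)=i+1$. For height $j+1$, attach to $i$ exactly $r_i$ trees of height $j$, placed on consecutive intervals starting at $i+1$. Thus $F_{j+1}(i)=F_j^{(r_i)}(i+1)$.

We claim that $r_{F_j(i)}\ge A_{j+1}(r_i)$. This is an equality for $j=0$. Inductively,
$$r_{F_{j+1}(i)}\ge A_{j+1}^{(r_i)}(r_{i+1})\ge A_{j+1}^{(r_i)}(1)=A_{j+2}(r_i).$$

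Now attach to 0 exactly $D=\ell_k(s)$ trees of height $k-2$, on consecutive intervals starting at 1. The first index $i$ not covered has $r_i\ge A_{k-1}^{(D)}(r_1)\ge A_k(D)\ge s$, so $i>q$. Delete all nodes larger than $q$. ∎

Put $n_0=s$, and $n_i=\lceil2cs/r_i^2\rceil$ for $1\le i\le q$. Put $\tau_i=9r_i/w_0$. Draw the following matrices, independently of one another and of $G$ and $B$:

- $Q_0\sim\mathrm{Ber}(\tau_0)$, of size $s\times g$;
- $Q_i\sim\mathrm{Ber}(\tau_i)$, of size $n_i\times m$, for $1\le i\le q$;
- $P_i\sim\mathrm{Col}(n_i,c)$, with $n_{p(i)}$ columns, for $1\le i\le q$.

The circuit has $g$ gates computing $Gy$. For each node $i$ of the tree, it also has a block $u_i$ of $n_i$ gates:
$$u_i=Q_iy+\sum_{j:\,p(j)=i}P_j^{\mathsf T}u_j\quad(i\ge1),\qquad u_0=(B+Q_0)(Gy)+\sum_{j:\,p(j)=0}P_j^{\mathsf T}u_j.$$
The output is $Hy=u_0$. By Lemma 3.3, the depth is at most $k$.

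**Lemma 3.4.** The expected length of this circuit is $O(m+s\,\ell_k(s))$, with an absolute constant.

*Proof.* The matrix $G$ has at most $cm$ ones. The matrices $B$ and $Q_0$ have at most $2ag+36a^2g$ ones in expectation. This is $O(m)$, because $g=O(m/\sqrt\kappa)$ and $a=O(\log2\kappa)$.

For $1\le i\le q$ we have $n_i=O(s/r_i^2)$. So $Q_i$ has at most $n_im\tau_i/2=O(am/r_i)$ ones in expectation. Since $r_i\ge2^ia$, these terms sum to $O(m)$.

Finally, $P_j$ has at most $cn_{p(j)}$ ones. Grouping by parent, the $P_j$ contribute at most $cs\,\ell_k(s)+c\sum_{i\ge1}r_in_i=O(s\,\ell_k(s))$. ∎

**Lemma 3.5.** If $z$ is heavy, then $\Pr(Hz=0)\le(1+1/s)2^{-s}$.

*Proof.* Condition on a value of $G$ with $|Gz|\ge w_0$. Fix $0\ne t\in\mathbb F_2^s$ and let $w=|t|$. Put $t_0=t$ and $t_j=P_jt_{p(j)}$. Unfolding the circuit gives
$$t\cdot Hz=t\cdot BGz+t_0\cdot Q_0(Gz)+\sum_{j=1}^qt_j\cdot Q_jz.$$

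Let $i$ be the largest positive index with $r_i^4\le s/w$, or $i=0$ if there is none. Then $i\le q$ and $s/w<r_{i+1}^4=2^{4r_i}$. As $r_i\ge8$, we get $2^{-9r_i}\le(w/4s)^2$.

Suppose that $|t_i|\ge w$. The matrix $Q_i$ is applied to a vector of weight at least $w_0$. Averaging over $Q_i$ alone, (3) bounds the bias of $t\cdot Hz$ by
$$2^{-\tau_iww_0}=2^{-9r_iw}\le(w/4s)^{2w}.$$

It remains to bound the probability that $|t_i|<w$, which is zero for $i=0$. The path from the root to $i$ has at most $i\le s/w$ edges. Every node $j\ge1$ on it satisfies $n_j\ge2cs/r_i^2\ge2c\sqrt{sw}$. Consider the first node at which the weight falls below $w$. Lemma 3.1(2), with $n=s$, gives
$$\Pr(|t_i|<w)\le\frac sw\Big(\frac w{4s}\Big)^{80w}\le\Big(\frac w{4s}\Big)^{2w}.$$

Hence $|\mathbb E(-1)^{t\cdot Hz}|\le2(w/4s)^{2w}$. By Fourier inversion and (4),
$$\Pr(Hz=0\mid G)=2^{-s}\sum_t\mathbb E\big[(-1)^{t\cdot Hz}\mid G\big]\le2^{-s}\Big(1+\frac1{2s}\Big).$$
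By Lemma 3.2(2), the excluded values of $G$ have probability at most $2^{-2s}\le2^{-s}/(2s)$. ∎

**Theorem 3.6 (upper bound).** For all $k\ge2$ and $1\le s,d\le m$, there is a $d$-accurate XOR scheme of depth $k$ and length
$$O\Big(\frac{ms}{s+d}+s\,\ell_k(s)\Big),$$
with an absolute constant.

*Proof.* We can write $Hz=BGz+v$ with $B$ independent of $(G,v)$. By Lemma 3.2(1) and (4), the light vectors satisfy $\sum_z\Pr(Hz=0)\le1/(2m)\le1/s$. Together with Lemma 3.5, this shows that Lemma 2.3 applies. If $d\le2s$, then $m\le3ms/(s+d)$, and Lemma 3.4 completes the proof.

If $d>2s$, sample $m'=\lceil2ms/d\rceil\ge s$ variables uniformly with replacement. Apply to them the construction with $m'$ inputs. Since $m'=O(ms/(s+d))$, the length is as claimed. Two distinct models agree on the sample with probability at most $(1-d/m)^{m'}\le e^{-2s}$. Apply (2) to the restrictions of $Y,Y'$ to the sample, and then average over the sample. By (1),
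$$\frac{\mathbb ET^2}{\mu^2}\le\Big(1+\frac1s\Big)\Big(1+\frac1\mu+2^se^{-2s}\Big)\le\Big(1+\frac1s\Big)^2\Big(1+\frac1\mu\Big).\qquad∎$$

## 4 Lower bounds

In this section gates are arbitrary Boolean functions. Let $V(m,d)=\sum_{j<d}\binom mj$. A greedy choice gives a subset of $\mathbb F_2^m$ with minimum distance at least $d$ and at least $2^m/V(m,d)$ elements. This is the Gilbert–Varshamov bound.

**Definition 4.1 (admissibility).** The triple $(m,s,d)$ is *admissible* if $2^sV(m,d)\le2^{(1-\epsilon)m}$.

For $d=1$ this just says $s\le(1-\epsilon)m$. Throughout the section, $(m,s,d)$ is admissible and $s$ is large. We fix a set $\mathcal C\subseteq\mathbb F_2^m$ of minimum distance at least $d$ with $|\mathcal C|\ge2^{s+\epsilon m}$.

Lemma 4.2 gives the first term of the lower bound. For the second term, Lemma 4.4 shows that certain degenerate maps cannot be used for counting, and Lemma 4.5 is used to show that every short circuit of small depth is degenerate.

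**Lemma 4.2.** Every $d$-correct scheme has length at least $ms/(8m')$, where $m'=\min\{m,8(s+d)\}$.

*Proof.* There is a subset of $\mathbb F_2^{m'}$ with distance at least $d$ and more than $2^{s+\beta}$ elements. If $m'=m$, take $\mathcal C$. Otherwise $d\le m'/8$, so $V(m',d)\le2^{0.55m'}$, and the greedy choice gives at least $2^{3s}$ elements. Let $S$ be a copy of this set on a uniformly random set $J$ of $m'$ coordinates, with zeros elsewhere.

Suppose that the scheme has length $L<ms/(8m')$. The expected number of variables of $J$ read by the circuit is at most $Lm'/m<s/8$. So with probability at least $3/4$ it reads at most $s/2$ of them, and then $|h(S)|\le2^{s/2}$. By (1), the average of $\Pr(T\ge1)$ over $J$ is at most $1/4+2^{-s/2}<1-\delta$. This contradicts correctness. ∎

We state the next two items for an arbitrary fixed encoding $\Gamma:\mathbb F_2^m\to\mathbb F_2^n$ with $n\ge m$, and we put
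$$\theta=\frac{\epsilon m}{4n}.$$
In this section $\Gamma$ will be the identity; Section 5 uses the general case.

**Definition 4.3 (degeneracy).** A map $h:\mathbb F_2^n\to\mathbb F_2^s$ is *degenerate* if there are an integer $f\ge0$ and a set $R$ of Boolean functions on $\mathbb F_2^n$ such that:

- $\theta^{-f}\le s^{1/8}$ and $|R|\le s\theta^f/16$;
- at least $s/2$ outputs are each determined by the values of $R$ and at most $f$ coordinates.

**Lemma 4.4.** If the random map $h$ is degenerate with probability at least $3/4$, then the scheme $y\mapsto h(\Gamma(y))$ is not $d$-correct.

*Proof.* Choose $I\subseteq\{1,\dots,n\}$ by including each index independently with probability $\theta$. Partition $\mathcal C$ according to the restriction of $\Gamma(y)$ to $I$, and let $S_I$ be a largest class. By Chebyshev's inequality, $|I|\le\epsilon m/2$ with probability at least $1-4/(\epsilon m)$. In that case $|S_I|\ge2^{s+\epsilon m/2}>2^{s+\beta}$. So a $d$-correct scheme, run on $S_I$, satisfies
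$$\Pr(T\ge1)\ge(1-\delta)\big(1-4/(\epsilon m)\big).\tag{5}$$

Now fix a degenerate $h$, with its $f$ and $R$. Choose $p=\lceil s/2\rceil$ outputs as in the definition, and let $J_1,\dots,J_p$ be their sets of coordinates. Call a coordinate *popular* if it lies in more than $\Delta=8f\theta^{-f}$ of these sets. There are at most $p\theta^f/8$ popular coordinates. Delete them from the sets $J_j$ and add them to $R$. Now $|R|\le p\theta^f/4$.

Let $X$ count the indices $j$ with $J_j\subseteq I$. Then $\mathbb EX\ge p\theta^f$. Each $J_j$ meets at most $f\Delta$ of the sets, and disjoint sets give independent events. Hence $\mathrm{var}(X)\le f\Delta\,\mathbb EX$. Since $f\le\log s$,
$$\Pr\big(X<p\theta^f/2\big)\le\frac{4f\Delta}{\mathbb EX}\le\frac{32f^2\theta^{-2f}}p\le\frac{64\log^2s}{s^{3/4}}.$$

On $\Gamma(S_I)$ the coordinates in $I$ are constant, so these $X$ outputs are determined by $R$ alone. If $X\ge p\theta^f/2$, the image of $S_I$ therefore has at most
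$$2^{s-X+|R|}\le2^{s-p\theta^f/4}\le2^{s-s^{7/8}/8}$$
elements. Averaging over $h$ and $I$, (1) gives $\Pr(T\ge1)\le1/4+o(1)$. This contradicts (5) for large $s$. ∎

Given a set $R$ of gates, call a node of a circuit *$(R,f)$-local* if its value is determined by the values of $R$ and at most $f$ inputs. For integers $x\ge2$, define
$$\Psi_1(x)=2^{x^2},\qquad\Psi_{k+1}(x)=\Psi_k^{(3x)}(4x^2).$$
Each $\Psi_k$ is increasing, and $\Psi_k(x)\ge2x$.

**Lemma 4.5.** Consider a circuit of depth at most $k$ and length at most $W$. For every integer $x\ge2$ there are an integer $f\ge1$ and sets of gates $U,R$ such that
$$|U|\le W/x,\qquad|R|\le W2^{-xf},\qquad2^{xf}\le\Psi_k(x),$$
and every node outside $U$ is $(R,f)$-local. Moreover, $\Psi_k(x)\le A_k(10x)$ for $k\ge2$.

*Proof.* For $k=1$, take $f=x$ and $R=\emptyset$, and let $U$ consist of the gates of fan-in greater than $x$.

Assume the statement for $k$, and consider a circuit of depth at most $k+1$. Call the gates at depth $k+1$ *top gates*. Put $x_1=4x^2$ and $x_{i+1}=\Psi_k(x_i)$. For $1\le i\le3x$, apply the induction hypothesis with parameter $x_i$ to the circuit without its top gates. This gives $f_i,U_i,R_i$.

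The sets $D_i=U_i\setminus\bigcup_{j>i}U_j$ are pairwise disjoint. So for some $i$, at most $W/(3x)$ wires go from $D_i$ to top gates. Fix this $i$, and put
$$f=3xf_i,\qquad R=R_i\cup\bigcup_{j>i}U_j.$$
Let $U$ consist of $U_i$, the top gates of fan-in greater than $3x$, and the top gates that read a gate of $D_i$. Each of the three parts has size at most $W/(3x)$, so $|U|\le W/x$.

The $x_j$ at least double at each step, and $x_{i+1}\ge2^{x_if_i}$. Also $x_i\ge3x^2+4$. Hence
$$|R|\le W2^{-x_if_i}+\frac{2W}{x_{i+1}}\le3W2^{-x_if_i}\le W2^{-xf},$$
and
$$2^{xf}\le2^{x_if_i}\le x_{i+1}\le x_{3x+1}=\Psi_{k+1}(x).$$

A node outside $U$ that is not a top gate is $(R_i,f_i)$-local, hence $(R,f)$-local. A top gate outside $U$ has at most $3x$ predecessors. Each of them is either outside $U_i$, and so $(R_i,f_i)$-local, or lies in $U_i\setminus D_i\subseteq R$. Thus the top gate is $(R,f)$-local too.

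For the last claim, we show by induction that $10\Psi_k(x)\le A_k^{(2)}(10x)$ for all $x\ge2$. This is clear for $k=1$. Assume it for $k$, and note that $40x^2\le2^{4x}\le A_k^{(4x)}(1)$. Then
$$10\Psi_{k+1}(x)\le A_k^{(6x)}(40x^2)\le A_k^{(10x)}(1)=A_{k+1}(10x).$$
This gives both the inductive statement and the claim for $k+1$. ∎

**Theorem 4.6 (optimal length).** For admissible $(m,s,d)$, large $s$ and every $k\ge2$,
$$L_k(m,s,d)=\Theta\Big(\frac{ms}{s+d}+s\,\ell_k(s)\Big).$$
The constants, and the threshold on $s$, do not depend on $k$. The upper bound is attained by XOR schemes.

*Proof.* The upper bound is Theorem 3.6. Let $L$ be the length of a $d$-correct scheme of depth $k$. Lemma 4.2 gives $L=\Omega(ms/(s+d))$ and $L\ge s/8$.

Take $\Gamma$ to be the identity, so that $\theta=\epsilon/4$, and put $x=\lfloor(\ell_k(s)-1)/10\rfloor$. If $x<8\log(1/\theta)$, then $\ell_k(s)=O(1)$, and the bound $L\ge s/8$ suffices. Otherwise we show that $L>xs/8$.

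Suppose not. With probability at least $3/4$, the circuit has length at most $W=xs/2$. Apply Lemma 4.5 to such a circuit. Since $|U|\le s/2$, at least $s/2$ outputs are $(R,f)$-local. Since $x\ge8\log(1/\theta)$ and $10x<\ell_k(s)$,
$$\theta^{-f}\le2^{xf/8}\le A_k(10x)^{1/8}<s^{1/8}.$$
Also $x\ge8$, so $8x\le2^{7x/8}$, and therefore
$$|R|\le\frac{xs}2\,2^{-xf}\le\frac s{16}\,2^{-xf/8}\le\frac{s\theta^f}{16}.$$
Thus the circuit computes a degenerate map, which contradicts Lemma 4.4. ∎

Let $\mathrm{ack}(s)=\min\{k:A_k(3)\ge s\}$, a version of the inverse Ackermann function.

**Corollary 4.7 (linear length).** Let $(m,s,d)$ be admissible, with $s\ge\epsilon m$ large. Then length $O(m)$ is attained by a $d$-correct scheme of depth $\mathrm{ack}(s)$. Conversely, for each constant $C$ and $s$ large in terms of $C$, a $d$-correct scheme of length at most $Cm$ has depth at least $\mathrm{ack}(s)-2$.

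*Proof.* For $k=\mathrm{ack}(s)$ we have $\ell_k(s)\le3$. Conversely, length at most $Cm$ in depth $k\ge2$ implies $A_k(C')\ge s$, for an integer $C'$ depending only on $C,\beta,\delta,\epsilon$. For large $s$ this forces $k$ to be so large that $A_k(4)\ge C'$. Then $A_{k+2}(3)=A_k(A_k(4))\ge s$. ∎

## 5 Evaluation

### 5.1 Fixed codes

We now return to the proposal of [3], where the code is chosen once and for all. A *fixed-code scheme* consists of a fixed circuit of any depth, the *encoder*, followed by one random layer of $s$ output gates. These gates may read any input or any gate of the encoder. Let $L_{\mathrm{fix}}(m,s,d)$ be the infimum of the total lengths of $d$-correct schemes of this kind.

In [3], each of the $n$ encoded variables enters each constraint independently with probability $\lambda\le1/2$. With this choice, no code helps by more than a constant factor when $s=\Theta(m)$. Indeed, each constraint reads $0=1$ with probability $\frac12(1-\lambda)^n\ge\frac12 4^{-\lambda n}$. Correctness then forces $\lambda n\ge\frac12\log s-1$.

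Other distributions can do better. The next result shows that, for the best code, the gain is governed by the rate.

**Proposition 5.1.** Let $(m,s,d)$ be admissible, with $s\ge\epsilon m$ large.

1. Let $\Gamma:\mathbb F_2^m\to\mathbb F_2^n$ be any map, with $n\ge m$. Every $d$-correct random layer over $\Gamma(y)$ has length $\Omega\big(s\log s/\log(2n/m)\big)$.
2. For every integer $K\ge2$ there is a linear code with $n=(8K^2+1)m$ that has a depth-1 encoder of length $O(K^2m\log K)$ and a $1$-accurate XOR layer of length $O(m+s\log s/\log K)$.

*Proof.* For part 1, let $\theta=\epsilon m/(4n)$ and $f=\lfloor\log s/(8\log(1/\theta))\rfloor$. Suppose that the layer has expected length less than $(f+1)s/8$. With probability at least $3/4$, its length is less than $(f+1)s/2$. In that case at least $s/2$ outputs have fan-in at most $f$, so the layer is degenerate with $R=\emptyset$. This contradicts Lemma 4.4. The length is therefore at least $s\log s/(64\log(1/\theta))$.

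For part 2, use $w_0$, $G$ and $B$ from Section 3.1. Here $a=O(1)$ and $w_0=\Omega(m)$. Draw $Z\sim\mathrm{Ber}(\log(2K)/w_0)$ with $8K^2m$ rows and $m$ columns. For heavy $z$, let $\gamma(z)$ be the average of $(-1)^{(Zz)_j}$ over the rows $j$. By (3), $0\le\mathbb E\gamma(z)\le1/(2K)$. Hoeffding's inequality gives
$$\Pr\big(|\gamma(z)|>1/K\big)\le2e^{-m}.$$
By a union bound and Markov's inequality, we can fix $Z$ with $O(K^2m\log K)$ ones such that $|\gamma(z)|\le1/K$ for every heavy $z$. Put $\Gamma(y)=(y,Zy)$.

Let $f=\lceil3\log s/\log K\rceil$. Let $M$ have $s$ independent rows, each the sum of $f$ independent uniformly random unit vectors. The random layer computes
$$Hy=(BG)y+M(Zy).$$
The product $BG$ has at most $2ac=O(1)$ ones per column, so the layer has length $O(m+sf)$.

Light vectors satisfy the condition of Lemma 2.3, by Lemma 3.2(1) and (4). For heavy $z$, the coordinates of $MZz$ are independent, and each has bias $|\gamma(z)|^f\le s^{-3}$. Conditioning on $BG$, we obtain
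$$\Pr(Hz=0)\le2^{-s}(1+s^{-3})^s\le(1+1/s)2^{-s}.$$
So Lemma 2.3 applies. ∎

**Theorem 5.2 (the gain from encoding).** For admissible $(m,s,d)$ with $s\ge\epsilon m$ large,
$$L_1=\Theta(m\log m),\qquad L_{\mathrm{fix}}=\Theta\Big(\frac{m\log m}{\log\log m}\Big),\qquad L_2=\Theta(m\log^*m).$$
All three upper bounds are attained by XOR schemes of depth at most 2.

*Proof.* The lower bound on $L_1$ is Proposition 5.1(1) with $\Gamma$ the identity. For the upper bound, take $K=2$ in Proposition 5.1(2), and replace each encoded variable by its definition. The rows of $Z$ have average weight $O(1)$, so the expected length remains $O(m\log m)$.

For $L_{\mathrm{fix}}$, the upper bound follows by taking $K=\lceil(\log m)^{1/3}\rceil$. For the lower bound, we may assume that the encoder has length at most $m\log m$. It then has $n\le m+m\log m$ inputs and nonconstant gates, and Proposition 5.1(1) applies.

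The bound on $L_2$ is Theorem 4.6, since $\log^*m\le\log^*s+1$. ∎

### 5.2 Comparison with known bounds

For $s=\Theta(m)$, the best earlier bounds we know come from two sources. One is the $O(m\log m)$ bound in depth 1 [2, 12]. The other is the work of Gál, Hansen, Koucký, Pudlák and Viola [7], who determined the wire complexity of encoding good codes and obtained similar bounds for pairwise independent hashing. The table compares their bounds with ours, in the range of Theorem 5.2.

| Depth | Encoding a good code [7] | Counting (this paper) |
|---|---|---|
| 2 | $\Theta\big(m(\log m/\log\log m)^2\big)$ | $\Theta(m\log^*m)$ |
| 3 | $\Theta(m\log\log m)$ | $\Theta(m\log^{**}m)$ |
| fixed $k\ge4$ | $\Theta(m\,\ell_{\lfloor k/2\rfloor}(m))$ | $\Theta(m\,\ell_k(m))$ |

Counting is therefore cheaper than creating linear distance at every constant depth. It gains one star per layer, while good codes gain one star per two layers.

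In fact, the code in our optimal depth-2 scheme has very small distance. The matrices $G,Q_1,\dots,Q_q$ have $O(m)$ ones in expectation, so some unit vector is encoded with expected weight $O(1)$.

## 6 Conclusion

We have determined, up to constant factors and for admissible parameters, the total length needed for hashing-based counting with any number of layers of encoding. For $s=\Theta(m)$, one layer already brings the length within a factor $\log^*m$ of linear, provided that the layer is random. No fixed code comes close.

Our results concern length and not solver time, and the constants are large. We have not treated fixed codes for $s=o(m)$. Our circuits also depend on $s$, so they do not form a prefix family of the kind used in [12].

Besides [3] and [7], the closest earlier work is that of Bogdanov and Guo [2]. They study families of functions that extract almost all the entropy of a source. For $m^{0.99}\le s\le m/6$ and constant error, they show that $\Theta(m\log s\log(m/s))$ input–output dependencies are necessary and sufficient. The depth-1 part of Theorem 5.2 is a variant of their result, included for comparison. Their weak extractor removes the bias of low-weight parities by feeding extra random bits through a sparse parity-check matrix. Our blocks $u_i$ apply this idea at many scales, and compute the extra bits from the input. Setting aside popular coordinates, as in Lemma 4.4, also appears in their lower bound.

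Lemma 3.1(2) is a version of the condensers in [7]. Recursions over Ackermann scales, and the pigeonhole argument behind Lemma 4.5, originate in work on superconcentrators [4, 13]. Drucker and Li [5] obtained upper bounds for good codes with constants independent of the depth, and Li [10] obtained capacity-achieving codes with encoders of inverse-Ackermann depth. Repairing a sparse layer with smaller auxiliary ones is also the principle of Tornado and Raptor codes [11, 14]. The sampling step in Theorem 3.6 follows the sample-then-extract approach [15], and encoding before hashing is used in [9]. What is new here, to our knowledge, is the tight trade-off of Theorem 4.6 and the separation between fixed and random codes in Theorem 5.2.
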